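# A short convergence proof for the Engelke–Kanzow smoothing method for linear programs

Claude

*Autonomous unpublished manuscript*

**Summary.** Engelke and Kanzow proposed a predictor-corrector smoothing method for linear programs whose constraint matrix has full row rank. Their main theorem states that the smoothing parameter tends to zero if the iterates have an accumulation point. We deduce it from one explicit inequality between consecutive smoothing parameters. The inequality needs only the orthogonality of primal and dual directions and two elementary bounds on a Euclidean norm, and its proof also shows that the method is well-defined. Orthogonality gives a short proof of their local theorem as well: if the iterates converge to a strictly complementary solution and the neighbourhood parameter satisfies $\beta>2\sqrt n$, then the smoothing parameter converges quadratically, and in fact cubically.

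*Mathematics Subject Classification:* 65K05, 90C05

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$. Solving the linear program

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0\tag{1}$$

together with its dual

$$\max\ b^T\lambda\quad\text{s.t.}\quad A^T\lambda+s=c,\ s\ge0\tag{2}$$

amounts to solving the system

$$A^T\lambda+s=c,\qquad Ax=b,\qquad \min\{x,s\}=0.\tag{3}$$

A smoothing method replaces the minimum by a differentiable function depending on a parameter $\tau>0$, and takes Newton steps while reducing $\tau$.

Our subject is the method of Engelke and Kanzow [6]. Their main result [6, Theorem 3.5] says that $\tau_k\to0$ whenever the iterates have an accumulation point. Their proof, the simplest earlier one that we know, is by contradiction. It shows that the stepsizes would tend to zero, extracts a subsequence on which the iterates, the centering parameters and the Newton directions converge, and passes to the limit twice in a rejected line search test. Solvability of the Newton systems and termination of the searches are quoted from other papers. The local result [6, Theorem 3.8] is obtained from the analysis in [5], with a further reference to Tseng [14].

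We prove instead that every iteration satisfies

$$\tau_k-\tau_{k+1}\ \ge\ \frac{4\alpha\,\tau_k^5}{(\|x^k-s^k\|^2+4\tau_k^2)^2}$$

with a fixed $\alpha>0$. The left-hand side tends to zero, and the main theorem follows at once. There is no limiting Newton system, no continuity argument for an inverse matrix, and no second derivative. Nor is a separate argument needed for the Newton systems or the line search. For the local result, we compare the predictor point directly with the limit of the iterates, so that no error bound is needed for the quadratic rate. Both theorems are proved under the hypotheses of [6], and no result from the literature is used.

The ingredients have precedents. Burke and Xu [1] bound the stepsize from below by combining a quadratic remainder estimate with a bound on the Newton direction, and we follow this pattern. They obtain the latter bound from an additional regularity assumption, which is not available here. Explicit estimates for other smoothing algorithms are given in [4, 7]. Our bound comes from passing to the sum and difference of $x$ and $s$, a device that goes back to Minty [12]. Jiang, Kyng and Zöcklein [10, Sect. 2.2.1] use essentially the same contraction estimate for a fixed-point iteration within an interior-point method. Our local argument is related to the weighted least squares analysis of the affine scaling direction, see [15, Chap. 7]. We refer to [5, 14] on the basis of the account in [6] and have not compared their proofs with ours in detail.

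Section 2 states the algorithm, Sect. 3 contains all proofs, and Sect. 4 adds some comments.

We write $w=(x,\lambda,s)$. Subscripts on vectors denote components and superscripts denote iterations. The minimum of two vectors is taken componentwise, and $\|\cdot\|$ is the Euclidean norm.

## 2 Description of algorithm

For $w=(x,\lambda,s)$ and $\tau\ge0$, put

$$u:=x-s,\qquad v_i:=(u_i,2\tau)\in\mathbb R^2,\qquad r_i:=\|v_i\|,\qquad \theta(w,\tau):=x+s-r.$$

This is the Chen–Harker–Kanzow–Smale smoothing function [2, 11, 13]. We have $\theta(w,0)=2\min\{x,s\}$ and, by the triangle inequality in $\mathbb R^2$,

$$\|\theta(w,\tau)-\theta(w,0)\|\le2\sqrt n\,\tau.\tag{4}$$

As in [6], where the idea is attributed to Jiang [9], we treat $\tau$ as a variable and set

$$\Theta_\sigma(w,\tau):=\big(A^T\lambda+s-c,\ Ax-b,\ \theta(w,\tau),\ \sigma\tau\big),\qquad\Theta:=\Theta_1.$$

For a direction $\Delta=(\Delta w,\Delta\tau)$, write $\Delta u:=\Delta x-\Delta s$ and $\Delta v_i:=(\Delta u_i,2\Delta\tau)$. If $\tau>0$, then

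$$\theta'(w,\tau)\Delta=\Delta x+\Delta s-\Delta r,\qquad
\Delta r_i:=\frac{v_i^T\Delta v_i}{r_i}=\frac{u_i\Delta u_i+4\tau\Delta\tau}{r_i}.\tag{5}$$

Let

$$\mathcal F:=\{w\mid A^T\lambda+s=c,\ Ax=b\},\qquad
\mathcal N:=\{(w,\tau)\mid w\in\mathcal F,\ \tau>0,\ \|\theta(w,\tau)\|\le\beta\tau\}.$$

The null space of $A$ is orthogonal to the range of $A^T$. Hence

$$w,\ w+\Delta w\in\mathcal F\quad\Longrightarrow\quad\Delta x^T\Delta s=0.\tag{6}$$

The following is Algorithm 2.1 of [6] with termination tolerance zero. Its corrector is due to Burke and Xu [1]. Its predictor comes from [5] and goes back to Chen, Qi and Sun [3].

**Algorithm 2.1**

**(S.0)** Choose $\beta>0$, $(w^0,\tau_0)\in\mathcal N$, $\rho\in(0,1)$ and $0<\sigma_{\min}\le\sigma_{\max}<1$. Put $k:=0$.

**(S.1)** Stop if $w^k$ solves (3).

**(S.2)** *(Predictor)* Find $(\Delta w^k,\Delta\tau_k)$ from

$$\Theta'(w^k,\tau_k)\Delta=-\Theta(w^k,0).\tag{7}$$

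Stop if $w^k+\Delta w^k$ solves (3). Otherwise let $j_k$ be the least integer $j\ge0$ with

$$\|\theta(w^k+\Delta w^k,\rho^j\tau_k)\|>\beta\rho^j\tau_k.\tag{8}$$

If $j_k\ge2$, *accept* the predictor and put $(\hat w^k,\hat\tau_k):=(w^k+\Delta w^k,\rho^{j_k-1}\tau_k)$. Otherwise put $(\hat w^k,\hat\tau_k):=(w^k,\tau_k)$.

**(S.3)** *(Corrector)* Choose $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$. With $(w,\tau,\sigma):=(\hat w^k,\hat\tau_k,\sigma_k)$, solve

$$\Theta'(w,\tau)\Delta=-\Theta_\sigma(w,\tau).\tag{9}$$

Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with

$$\|\theta(w+t\Delta w,(1-\sigma t)\tau)\|\le\beta(1-\sigma t)\tau.\tag{10}$$

Put $w^{k+1}:=w+t_k\Delta w$ and $\tau_{k+1}:=(1-\sigma t_k)\tau$.

**(S.4)** Increase $k$ by one and return to (S.1).

When $j_k\ge1$, the index $\ell_k$ of [6] equals $j_k-1$. The condition $\beta>0$ is used tacitly in [6, (22)]. The degenerate value $\beta=0$ is treated after Corollary 3.5.

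## 3 Convergence properties

As in [6], we assume that the stopping tests are never met. We use the constants

$$\kappa:=\beta+2\sqrt n,\qquad\mu:=\frac{2\beta(1-\sigma_{\max})}{\kappa^2}\in(0,1),\qquad\alpha:=\min\{1-\rho,\ \rho\mu\sigma_{\min}\}$$

and, for $\tau>0$, the quantity

$$\gamma(w,\tau):=\frac{2\tau^2}{\|x-s\|^2+4\tau^2}\in(0,\tfrac12].$$

The first lemma contains all the estimates behind the main theorem.

**Lemma 3.1** *Let $(w,\tau)\in\mathcal N$, $\sigma\in[\sigma_{\min},\sigma_{\max}]$ and $\gamma:=\gamma(w,\tau)$.*

*(a) The matrix $\Theta'(w,\tau)$ is nonsingular.*

*(b) The solution of (9) satisfies (10) for all $0<t\le\mu\gamma^2$.*

*Proof.* Write $\theta,\theta'$ for the values at $(w,\tau)$, and let $\Delta$ be any direction with $w+\Delta w\in\mathcal F$. We have $r_i\ge2\tau$ and

$$|u_i|/r_i=\sqrt{1-4\tau^2/r_i^2}\le\sqrt{1-2\gamma}\le1-\gamma.$$

Thus (6) and (5) give

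$$\|\Delta u\|=\|\Delta x+\Delta s\|=\|\theta'\Delta+\Delta r\|\le\|\theta'\Delta\|+(1-\gamma)\|\Delta u\|+2\sqrt n\,|\Delta\tau|,$$

that is,

$$\gamma\|\Delta u\|\le\|\theta'\Delta\|+2\sqrt n\,|\Delta\tau|.\tag{11}$$

(a) If $\Theta'(w,\tau)\Delta=0$, then $w+\Delta w\in\mathcal F$, $\theta'\Delta=0$ and $\Delta\tau=0$. By (11), $\|\Delta x+\Delta s\|=\|\Delta x-\Delta s\|=0$. Hence $\Delta x=\Delta s=0$, and $\Delta\lambda=0$ because $A$ has rank $m$.

(b) System (9) says that $w+\Delta w\in\mathcal F$, $\theta'\Delta=-\theta$ and $\Delta\tau=-\sigma\tau$. So (11) gives $\|\Delta u\|\le\kappa\tau/\gamma$. The same bound clearly holds for $2\sqrt n\,|\Delta\tau|$. By (5),

$$\theta(w+t\Delta w,\tau+t\Delta\tau)=(1-t)\theta-e,\qquad e_i:=\|v_i+t\Delta v_i\|-r_i-t\Delta r_i.$$

The Cauchy–Schwarz and arithmetic-geometric mean inequalities give

$$v_i^T(v_i+t\Delta v_i)\ \le\ r_i\|v_i+t\Delta v_i\|\ \le\ \tfrac12\big(r_i^2+\|v_i+t\Delta v_i\|^2\big).$$

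Subtracting the left-hand side, we get $0\le r_ie_i\le\frac12t^2\|\Delta v_i\|^2$. For $0<t\le\mu\gamma^2$, therefore,

$$\|e\|\le\sum_ie_i\le\frac{t^2}{4\tau}\big(\|\Delta u\|^2+4n\,\Delta\tau^2\big)\le\frac{t^2\kappa^2\tau}{2\gamma^2}\le(1-\sigma)t\beta\tau.$$

Adding $\|(1-t)\theta\|\le(1-t)\beta\tau$ yields (10). ∎

We now apply the lemma to the iterates. Put $\gamma_k:=\gamma(w^k,\tau_k)$.

**Lemma 3.2** *Algorithm 2.1 is well-defined. For all $k$, we have $(w^k,\tau_k)\in\mathcal N$ and*

$$\tau_{k+1}\le(1-\alpha\gamma_k^2)\,\tau_k.\tag{12}$$

*Proof.* Suppose that $(w^k,\tau_k)\in\mathcal N$. By Lemma 3.1 (a), system (7) has a unique solution, and $w^k+\Delta w^k\in\mathcal F$. This point does not solve (3), so the left-hand side of (8) has a positive limit as $j\to\infty$. Hence $j_k$ exists, and its minimality gives $(\hat w^k,\hat\tau_k)\in\mathcal N$. By Lemma 3.1 the corrector is well-defined, and (10) gives $(w^{k+1},\tau_{k+1})\in\mathcal N$.

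If the predictor is accepted, then $\tau_{k+1}\le\rho\tau_k$. If not, the corrector starts from $(w^k,\tau_k)$, and Lemma 3.1 (b) gives $t_k\ge\rho\mu\gamma_k^2$. In both cases (12) follows. ∎

The next result provides a sufficient condition for the existence of accumulation points. It is not used in the later proofs. It contains [6, Proposition 3.4], whose hypothesis has $\beta+2$ in place of $\beta$. The shift by $\theta/2$ in the proof is a known device, see Hotta and Yoshise [8].

**Proposition 3.3** *If some $\bar w\in\mathcal F$ satisfies $2\min\{\bar x_i,\bar s_i\}>\beta\tau_0$ for all $i$, then $\{w^k\}$ is bounded.*

*Proof.* Subtract $\theta(w^k,\tau_k)/2$ from each of $x^k,s^k,\bar x,\bar s$, and call the results $\xi,\zeta,\bar\xi,\bar\zeta$. Then $\xi=(r+u)/2>0$, $\zeta=(r-u)/2>0$ and $\xi_i\zeta_i=\tau_k^2$. By (6), $(\xi-\bar\xi)^T(\zeta-\bar\zeta)=0$, so

$$\bar\zeta^T\xi+\bar\xi^T\zeta=n\tau_k^2+\bar\xi^T\bar\zeta.$$

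Since $\|\theta(w^k,\tau_k)\|\le\beta\tau_0$, all components of $\bar\xi,\bar\zeta$ lie in a compact subinterval of $(0,\infty)$ independent of $k$. Hence $\xi,\zeta$ are bounded, and so are $x^k,s^k$. The rank assumption then bounds $\lambda^k$. ∎

We come to the main theorem, [6, Theorem 3.5].

**Theorem 3.4** *If the sequence $\{w^k\}$ of Algorithm 2.1 has an accumulation point, then $\tau_k\to0$.*

*Proof.* The sequence $\{\tau_k\}$ is positive and decreasing, so $\tau_k-\tau_{k+1}\to0$. By (12),

$$4\alpha\,\tau_k^5\le\big(\|x^k-s^k\|^2+4\tau_0^2\big)^2(\tau_k-\tau_{k+1}).$$

The right-hand side tends to zero along any bounded subsequence of $\{w^k\}$. By monotonicity, the whole sequence $\{\tau_k\}$ tends to zero. ∎

**Corollary 3.5** *All accumulation points of $\{w^k\}$ solve (3).*

*Proof.* An accumulation point $w^*$ lies in $\mathcal F$, and $\|\theta(w^k,\tau_k)\|\le\beta\tau_k\to0$ gives $\theta(w^*,0)=0$. ∎

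If $\beta=0$ is admitted, the line search may fail, but both results still hold for every infinite run. Indeed, (10) then means $e=0$. Equality in the Cauchy–Schwarz inequality makes $\Delta v_i$ parallel to $v_i$, and the second components show that $\Delta v_i=-\sigma v_i$. So if any $t>0$ passes the test, then $t=1$ does, and $\tau_{k+1}\le(1-\sigma_{\min})\tau_k$.

We turn to the local rate. A solution $w^*$ of (3) is *strictly complementary* if $x^*+s^*>0$. It need not be the only solution.

**Lemma 3.6** *If $\{w^k\}$ converges to a strictly complementary solution $w^*$ of (3), then*

$$\|\theta(w^k+\Delta w^k,0)\|=o(\tau_k^2).$$

*Proof.* By Theorem 3.4, $\tau_k\to0$. We drop the index $k$ and write $w^+:=w+\Delta w$. In all points and directions, rename the $i$th pair of variables by

$$(y_i,z_i):=\begin{cases}(x_i,s_i)&\text{if }x_i^*>0,\\(s_i,x_i)&\text{if }s_i^*>0.\end{cases}$$

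Then $y\to y^*>0$, $z\to z^*=0$ and $r\to y^*$. In particular, $\min\{x,s\}=z$ for large $k$. In (7) we have $\Delta\tau=0$, so by (5) its third block reads

$$\Delta y_i+\Delta z_i-\frac{y_i-z_i}{r_i}(\Delta y_i-\Delta z_i)=-2z_i.$$

With $g:=\Delta y+z$, this becomes $(r_i-y_i+z_i)g_i+(r_i+y_i-z_i)z_i^+=0$. The two coefficients have product $4\tau^2$. Hence

$$z^+=-\tau^2D^2g,\qquad D:=\operatorname{diag}\Big(\frac2{r_i+y_i-z_i}\Big)\to\operatorname{diag}\Big(\frac1{y_i^*}\Big).\tag{13}$$

Put $h:=y-z-y^*$, so that $h\to0$ and $y^+-y^*=g+h$. Applying (6) to $w^+$ and $w^*$ gives $(g+h)^Tz^+=0$. By (13), this means $\|Dg\|^2=-(Dh)^TDg$, and so

$$\|Dg\|\le\|Dh\|.\tag{14}$$

Since $D$ has a nonsingular limit, $g\to0$. Therefore $y^+\to y^*>0$ and $z^+=o(\tau^2)$. For large $k$, we conclude that $\theta(w^+,0)=2z^+=o(\tau^2)$. ∎

The following theorem contains [6, Theorem 3.8], which asserts $\tau_{k+1}=O(\tau_k^2)$ under the same hypotheses.

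**Theorem 3.7** *Let $\beta>2\sqrt n$, and let $\{w^k\}$ converge to a strictly complementary solution of (3). Then the predictor is accepted for all large $k$, and $\tau_{k+1}=o(\tau_k^2)$.*

*Proof.* By (8), (4) and Lemma 3.6,

$$(\beta-2\sqrt n)\,\rho^{j_k}\tau_k<\|\theta(w^k+\Delta w^k,0)\|=o(\tau_k^2).\tag{15}$$

Thus $j_k\to\infty$. So the predictor is eventually accepted, and $\tau_{k+1}\le\rho^{j_k-1}\tau_k=o(\tau_k^2)$. ∎

**Remark 3.8** Under the hypotheses of Theorem 3.7, we even have $\tau_{k+1}=O(\tau_k^3)$. The derivation of (14) remains valid with $h:=y-z-\bar y$ for any point $\bar w$ of the affine set $\{\bar w\in\mathcal F\mid\bar z=0\}$, which contains $w^*$. Take the point nearest to $w$. The distance to the solution set of a fixed consistent system of linear equations is at most a constant times the residual, so $h=O(\|z\|)$. Moreover, $2\|z\|=\|\theta(w,0)\|\le\kappa\tau$ by (4). Now (14) gives $g=O(\tau)$, and (13) gives $z^+=O(\tau^3)$. Hence (15) holds with $O(\tau_k^3)$ on the right.

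Engelke and Kanzow point out that their global theorem also holds for the smoothed Fischer–Burmeister function, where $r_i=\sqrt{x_i^2+s_i^2+2\tau^2}$. Our proof covers this case with

$$u_i:=(x_i,s_i),\qquad v_i:=(x_i,s_i,\sqrt2\,\tau),\qquad\gamma:=\frac{\tau^2}{\|x\|^2+\|s\|^2+2\tau^2}.$$

Again $\|\Delta u\|=\|\Delta x+\Delta s\|$ by (6), and $\|u_i\|/r_i\le1-\gamma$, so (11) remains true. Since now $r_i\ge\sqrt2\,\tau$, Lemmas 3.1 and 3.2 hold with $\mu/\sqrt2$ in place of $\mu$. Theorem 3.4 and Corollary 3.5 follow from (12) as before. We make no claim about the local rate for this function.

## 4 Concluding remarks

The convergence theory of [6] reduces to three applications of the orthogonality relation (6). Applied to a Newton direction, it shows that the method is well-defined and leads to the decrease (12). Applied to an iterate and a strictly feasible point, it bounds the iterates when $\tau_0$ is small enough. Applied to the predictor point and a strictly complementary limit, it gives the local rate when $\beta>2\sqrt n$. We have not tried to optimize (12), and it does not imply a polynomial complexity bound. For such a bound for a different smoothing method, see [4]. Since the algorithm is unchanged, we refer to [6] for its numerical behaviour.
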